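\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Open Problem}

\newcommand{\I}{\mathbb{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\begin{center}
{\Large\bf Existence of invariant quasi-copulas\\[2pt] is undecidable in dimension three}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
Every bivariate quasi-transformation matrix has an invariant quasi-copula. We ask which matrices have one in dimension $n\ge3$, and we prove that no algorithm can tell. This holds for rational matrices of one fixed format ($m\times9\times9$ when $n=3$, for a suitable $m$) and with arbitrarily small negative mass. In contrast, the matrices whose transformation sends every $n$-quasi-copula to an $n$-quasi-copula are characterized by finitely many explicit inequalities.

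\section{Introduction}

Quasi-copulas are the aggregation functions that have $1$ as neutral element and are $1$-Lipschitz in each argument. They appeared in \cite{ANS}, and this analytic description is due to \cite{GQRS} for two variables and to \cite{CT} in general. Every copula is a quasi-copula, but a quasi-copula may give negative volume to a box.

Many irregular examples are obtained by repeating a pattern of masses at all scales. A matrix $T$ prescribes the masses of the cells of a grid, and the associated transformation places a rescaled copy of a given function in each cell. If the entries are nonnegative, there is an invariant copula in every dimension, whose support is often a fractal (see \cite{FNR,TF}, and \cite{DFT} for recent developments). Negative entries were admitted in \cite{FRU}, where it is proved that each bivariate quasi-transformation matrix has a unique invariant quasi-copula.

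Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{FQU} determined the supports of these quasi-copulas and carried the construction to $n$ variables. A multivariate version of the transformation is also considered in \cite{OS}, and the related question of filling a single multivariate patch is discussed in \cite{KKMO}. According to \cite[Theorems 10 and 11]{FQU}, the transformation always preserves $n$-quasi-copulas, and it has an invariant one whenever a certain constant $\alpha(T)$ is less than $1$. No such hypothesis is needed for $n=2$, which suggests our question: \emph{which multivariate quasi-transformation matrices have an invariant quasi-copula?}

We show that, for each $n\ge3$, this question is algorithmically undecidable. It remains so for rational matrices of a fixed format, with $\alpha(T)<1$ and with negative mass as small as we please (Theorems \ref{main} and \ref{mainn}). In particular, the two statements just quoted do not hold for $n\ge 3$. We also find the exact condition under which the transformation preserves $n$-quasi-copulas (Theorem \ref{crit}). The particular matrices used in \cite{FQU} to produce fractal supports satisfy it, so their invariant quasi-copulas do exist.

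The closest undecidability results that we know of come from other areas. Jolivet and Kari \cite{JK} proved that it is undecidable whether a graph-directed self-affine set has empty interior. Inequalities for products of matrices are undecidable by the classical results on probabilistic automata, for which Rote \cite{Rote} needs only six linear coordinates. A trivariate matrix provides four coordinates, one of them constant, coupled in a prescribed way, so we use a different encoding. We borrow the coding of counters by prime powers from Minsky \cite{Minsky}, and the idea of computing with piecewise affine maps of two real variables from \cite{KCG}. The main new ingredient is a computation that pays in advance, and exactly, for the cost of its own tests.

Section \ref{prelim} fixes the notation. In Section \ref{matrices} we relate invariant quasi-copulas to the iterates of the transformation, and we characterize the matrices that preserve quasi-copulas. Section \ref{three} proves undecidability for three variables, and Section \ref{multi} extends it to more variables. We close with some conclusions in Section \ref{conclus}.

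\section{Preliminaries}\label{prelim}

Let $\I=[0,1]$ and $n\ge2$. We write $\mathcal L_n$ for the set of Lipschitz functions $F\colon\I^n\to\mathbb R$ such that $F(\bu)=0$ if some coordinate of $\bu$ is $0$, and $F(\bu)=u_j$ if all coordinates other than $u_j$ are $1$. A function in $\mathcal L_n$ is an \emph{$n$-quasi-copula} if it is non-decreasing and $1$-Lipschitz in each variable. These functions form the set $\mathcal Q_n$, which is closed under uniform limits and contains $\Pi(\bu)=u_1\cdots u_n$. The symbol $\partial_j$ denotes the right-hand partial derivative in $u_j$.

A \emph{grid} is a product of $n$ finite subsets of $\I$, each containing $0$ and $1$. The piecewise multilinear interpolant of a quasi-copula on a grid is again a quasi-copula, because its partial derivatives are convex combinations of difference quotients of the original function.

A real matrix $T=(t_\bi)$ of format $m_1\times\cdots\times m_n$, with all $m_j\ge2$, is \emph{normalized} if its entries add up to $1$ and all the slice sums $w_{j,k}=\sum_{\bi:\,i_j=k}t_\bi$ are positive. Put $\tau_{j,k}=w_{j,1}+\cdots+w_{j,k}$. The \emph{cells} of $T$ are the boxes $R_\bi=\prod_j[\tau_{j,i_j-1},\tau_{j,i_j}]$. Let $r_\bi(\bu)$ be the point whose $j$th coordinate is $(u_j-\tau_{j,i_j-1})/w_{j,i_j}$, truncated to $\I$. The formula
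\begin{equation}\label{TF}
T(F)(\bu)=\sum_\bi t_\bi\,F(r_\bi(\bu))
\end{equation}
defines a map from $\mathcal L_n$ to itself, which is continuous for the uniform norm.

\begin{definition}
A normalized matrix $T$ is a \emph{quasi-transformation matrix} if $T(\Pi)\in\mathcal Q_n$. A function $Q\in\mathcal Q_n$ is \emph{invariant} for $T$ if $T(Q)=Q$.
\end{definition}

The function $T(\Pi)$ is multilinear on each cell and gives volume $t_\bi$ to $R_\bi$. Hence the quasi-transformation matrices are exactly the matrices of cell volumes of $n$-quasi-copulas, as in \cite[Definition 3]{FQU}. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The \emph{negative mass} of $T$ is $\sum_\bi t_\bi^-$, and the constant mentioned in the Introduction is
\[
\alpha(T)=\max_\bi\Bigl(\sum_{\bh\le\bi}|t_\bh|-\sum_{\bh\le\bi-(1,\dots,1)}|t_\bh|\Bigr).
\]

A \emph{two-counter machine} has finitely many states, one of them halting, and two counters that hold nonnegative integers. In one step it changes its state and changes at most one counter by $\pm1$. The step is determined by the current state and by which counters are zero. We use the following classical result.

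\begin{theorem}[{\cite[Chapter 14]{Minsky}}]\label{minsky}
There is a two-counter machine $M$ for which no algorithm decides, given an integer $A\ge1$, whether $M$ halts when started in its initial state with counters $(A,0)$.
\end{theorem}

\section{Quasi-transformation matrices in several variables}\label{matrices}

We begin with a description of the invariant quasi-copula that requires no contraction hypothesis.

\begin{theorem}\label{iter}
A normalized matrix $T$ has an invariant quasi-copula if, and only if, $T^l(\Pi)\in\mathcal Q_n$ for every $l\ge1$. In that case the invariant quasi-copula is unique, and it is the uniform limit of $T^l(\Pi)$.
\end{theorem}

\begin{proof}
Let $G_0=\{0,1\}^n$, and let $G_{l+1}$ be the grid obtained by placing a rescaled copy of $G_l$ in each cell. The boxes of $G_l$ have sides at most $w^l$, where $w=\max w_{j,k}<1$. All functions in $\mathcal L_n$ agree on $G_0$, and $r_\bi(G_{l+1})\subseteq G_l$. By induction,
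\begin{equation}\label{grid}
T^l(F)=T^l(\Pi)\ \text{ on } G_l\qquad\text{for every }F\in\mathcal L_n,
\end{equation}
and $T^l(\Pi)$ is multilinear on each box of $G_l$.

If $Q$ is invariant, then \eqref{grid} shows that $T^l(\Pi)$ is the multilinear interpolant of $Q$ on $G_l$. It is therefore a quasi-copula, and it converges uniformly to $Q$. Conversely, suppose that all the iterates are quasi-copulas. By \eqref{grid}, $T^{l+k}(\Pi)$ and $T^l(\Pi)$ agree on $G_l$, so they differ by at most $2nw^l$ everywhere. Thus the iterates converge uniformly to a quasi-copula, which is invariant by continuity of $T$.
\end{proof}

The condition can fail for the smallest trivariate format.

\begin{example}\label{exW}
Consider the quasi-copula $W(\bu)=(u_1+u_2+u_3-2)^+$. Its matrix of volumes on the grid $\{0,\frac12,1\}^3$ has the nonzero entries
\[
t_{122}=t_{212}=t_{221}=\tfrac12,\qquad t_{222}=-\tfrac12 .
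\]
If $F\in\mathcal L_3$ agrees with $W$ on this grid, then \eqref{TF} gives
\[
T(F)(\tfrac34,\tfrac34,\tfrac34)=0,\qquad T(F)(1,\tfrac34,\tfrac34)=\tfrac12,
\]
which violates the Lipschitz condition. This applies to $F=W$ and to $F=T(\Pi)$. Hence $T$ does not preserve $\mathcal Q_3$ and has no invariant quasi-copula.
\end{example}

To see the reason, we compute the slopes of $T(F)$. Fix a direction $j$ and an index $\bi$, and let $N_j=\{1,\dots,n\}\setminus\{j\}$. For $S\subseteq N_j$, put
\[
d^j_S(\bi)=\frac1{w_{j,i_j}}\sum_{\bh} t_\bh,
\]
where the sum is over the $\bh$ with $h_k=i_k$ for $k\in S\cup\{j\}$ and $h_k<i_k$ for the other $k$. Given $\br\in\I^n$, let $\br^S$ be obtained by replacing with $1$ the coordinates outside $S\cup\{j\}$.

\begin{lemma}\label{slope}
Let $F\in\mathcal L_n$, let $\bu\in R_\bi$ with $u_j<\tau_{j,i_j}$, and let $\br=r_\bi(\bu)$. Whenever the derivatives on the right exist,
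\[
\partial_jT(F)(\bu)=d^j_\emptyset(\bi)+\sum_{\emptyset\ne S\subseteq N_j}d^j_S(\bi)\,\partial_jF(\br^S).
\]
\end{lemma}

\begin{proof}
The $k$th coordinate of $r_\bh(\bu)$ is $1$, $r_k$ or $0$, according as $h_k<i_k$, $h_k=i_k$ or $h_k>i_k$. So the terms of \eqref{TF} with some $h_k>i_k$ vanish on $R_\bi$, and those with $h_j<i_j$ do not depend on $u_j$ there. The remaining terms add up to $w_{j,i_j}\sum_S d_S^j(\bi)F(\br^S)$. It suffices to differentiate, noting that $F(\br^\emptyset)=r_j$.
\end{proof}

\begin{theorem}\label{crit}
A normalized matrix $T$ satisfies $T(\mathcal Q_n)\subseteq\mathcal Q_n$ if, and only if,
\begin{equation}\label{ineq}
\sum_{S\ne\emptyset}d^j_S(\bi)^-\ \le\ d^j_\emptyset(\bi)\ \le\ 1-\sum_{S\ne\emptyset}d^j_S(\bi)^+
\end{equation}
for all $j$ and $\bi$. Every such matrix has a unique invariant quasi-copula.
\end{theorem}

\begin{proof}
Condition \eqref{ineq} says that $d_\emptyset^j(\bi)+\sum_{S\neq\emptyset} d_S^j(\bi)\varepsilon_S\in\I$ for all choices of $\varepsilon_S\in\I$ or, equivalently, of $\varepsilon_S\in\{0,1\}$. If it holds and $Q\in\mathcal Q_n$, then Lemma \ref{slope} shows that on each line parallel to an axis the Lipschitz function $T(Q)$ has derivative in $\I$ almost everywhere. Hence $T(Q)\in\mathcal Q_n$. The last assertion then follows from Theorem \ref{iter}.

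For the converse we may take $j=1$. Let $\br=(\frac12,\dots,\frac12)$ and let $\varepsilon_S\in\{0,1\}$ be given. By Lemma \ref{slope}, it is enough to find $Q\in\mathcal Q_n$ with $\partial_1Q(\br^S)=\varepsilon_S$ for all $S\ne\emptyset$.

Let $B(u_2,\dots,u_n)$ be the multilinear interpolant on $\{0,\frac12,1\}^{n-1}$ of the following values. At the point with coordinates $\frac12$ in $S\neq\emptyset$ and $1$ elsewhere, the value is $\varepsilon_S-2^{-|S|}$. At all other grid points it is $0$. Choose a smooth function $\eta$, supported in $[\frac14,\frac34]$, with
\[
\eta'(\tfrac12)=1,\qquad -2^{-n}\le\eta'\le1,\qquad|\eta|\le2^{-n-2},
\]
and put $Q(\bu)=\Pi(\bu)+\eta(u_1)B(u_2,\dots,u_n)$. Then $Q\in\mathcal L_n$, and it has the required slopes.

By multilinearity, it suffices to check $\partial_kQ\in\I$ when the variables other than $u_1$ and $u_k$ lie in $\{0,\frac12,1\}$. If one of them is $0$, the derivative vanishes. Otherwise $\partial_1Q$ equals $1$ or $2^{-|S|}+\eta'(u_1)(\varepsilon_S-2^{-|S|})$, and so lies in $\I$. For $k\ne1$ and $u_1\in[\frac14,\frac34]$, we have $2^{-n}\le\partial_k\Pi\le\frac34$ and $|\eta\,\partial_kB|\le4|\eta|\le2^{-n}$, so that $\partial_kQ\in\I$. For other values of $u_1$ we have $Q=\Pi$. Thus $Q\in\mathcal Q_n$.
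\end{proof}

\begin{remark}\label{biv}
For $n=2$ there is only one nonempty $S$, and \eqref{ineq} says that the slopes of $T(\Pi)$ along the edges of the cells lie in $\I$. So every bivariate quasi-transformation matrix has an invariant quasi-copula, in agreement with \cite{FRU}.
\end{remark}

\begin{remark}
The $4\times\cdots\times4$ matrices of \cite[Section 5]{FQU} satisfy \eqref{ineq}. They have a single negative entry $-\beta$, at $\mathbf 3=(3,\dots,3)$, and the other entries indexed by $\{2,3,4\}^n$ are at least $\beta$. If the sum defining $d_S^j(\bi)$ contains the negative entry and $S\neq N_j$, then lowering to $2$ an index outside $S\cup\{j\}$ gives a compensating term. So the only negative coefficient is $d^j_{N_j}(\mathbf 3)=-\beta/w_{j,3}$, while $d^j_\emptyset(\mathbf 3)\ge\beta/w_{j,3}$. This proves the first inequality.

For the second, note that $w_{j,i_j}(1-\sum_{S\subseteq N_j}d^j_S(\bi))$ is the sum of the $t_\bh$ with $h_j=i_j$ and $\bh\not\le\bi$. If this sum contains the negative entry, or if $\bi=\mathbf 3$, then it contains the entry with $h_j=3$ and all other indices $4$, which again compensates. The same argument applies to the $3\times\cdots\times3$ matrix given there.
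\end{remark}

\section{Trivariate quasi-copulas and computation}\label{three}

This section is devoted to the proof of our main result.

\begin{theorem}\label{main}
There is an integer $m$ with the following property. For each $\varepsilon>0$, no algorithm decides whether a given rational quasi-transformation matrix $T$ of format $m\times9\times9$, with $\alpha(T)<1$ and negative mass less than $\varepsilon$, has an invariant quasi-copula.
\end{theorem}

Throughout the section, $M$ is the machine of Theorem \ref{minsky}. From its input $A$ we shall build, in turn, a program with two real registers, a family of affine maps of $\mathbb R^3$, and a matrix. We first identify the maps that a matrix can produce.

\subsection{The affine maps of a trivariate matrix}

A normalized matrix of format $m\times9\times9$ is determined by the weights $w_{1,i}$ and the \emph{slice functions}
\[
g_i(j,k)=\frac1{w_{1,i}}\sum_{j'\le j,\ k'\le k}t_{ij'k'},\qquad 0\le j,k\le9.
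\]
They vanish when $jk=0$ and satisfy $g_i(9,9)=1$. We have $t_{ijk}=w_{1,i}\,\Delta g_i(j,k)$, where
\[
\Delta g(j,k)=g(j,k)-g(j-1,k)-g(j,k-1)+g(j-1,k-1).
\]
Put $\bv_i(j,k)=(g_i(j,9),\,g_i(9,k),\,g_i(j,k))$. The \emph{vertices} of the cell $(j,k)$ of the $i$th slice are the four points $\bv_{pq}=\bv_i(j-1+p,k-1+q)$, with $p,q\in\{0,1\}$. Its \emph{cell map} is
\begin{equation}\label{cell}
f_{ijk}(a,b,c)=(1-a-b+c)\,\bv_{00}+(a-c)\,\bv_{10}+(b-c)\,\bv_{01}+c\,\bv_{11}.
\end{equation}
This is the affine map that sends $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, $(1,1,1)$ to the four vertices. Equivalently,
\begin{equation}\label{bilin}
\begin{aligned}
f_{ijk}(a,b,c)={}&(1-a)(1-b)\bv_{00}+a(1-b)\bv_{10}+(1-a)b\,\bv_{01}+ab\,\bv_{11}\\
&+\bigl(0,\,0,\,(c-ab)\Delta g_i(j,k)\bigr).
\end{aligned}
\end{equation}

For a piecewise multilinear $F\in\mathcal L_3$, consider the triple of slopes
\[
JF(\bu)=\bigl(\partial_1F(u_1,u_2,1),\ \partial_1F(u_1,1,u_3),\ \partial_1F(u_1,u_2,u_3)\bigr).
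\]
Let $\bu\in R_{ijk}$ with $u_1<\tau_{1,i}$. Applying Lemma \ref{slope} in the cells $(i,j,9)$, $(i,9,k)$ and $(i,j,k)$, we get $J(T(F))(\bu)=f_{ijk}(JF(r_{ijk}(\bu)))$. Therefore the set $\mathcal J_l$ of values of $J(T^l(\Pi))$ on $[0,1[\,\times\,\I^2$ satisfies
\begin{equation}\label{ifs}
\mathcal J_0=\{(a,b,ab):a,b\in\I\},\qquad \mathcal J_{l+1}=\bigcup_{i,j,k}f_{ijk}(\mathcal J_l).
\end{equation}
The function $T^l(\Pi)$ is non-decreasing and $1$-Lipschitz in $u_1$ exactly when $\mathcal J_l\subseteq\I^3$.

\subsection{A program that pays for its own tests}

\begin{definition}
A \emph{program} consists of states $0,\dots,N$ and a finite set $E$ of transitions. Each $e\in E$ has a source state, a target state, a \emph{discount} $\gamma_e>0$, an \emph{update}
\[
(x,y)\longmapsto(\lambda_ex+p_e,\ \mu_ey+q_e),
\]
and an affine \emph{cost} $\psi_e(x,y)$. All the coefficients are rational. A \emph{run} is an infinite path $e_0,e_1,\dots$ from state $0$. We write $s_k$ for the source of $e_k$, and $(x_k,y_k)$ for the result of applying the first $k$ updates to $(0,0)$. With $\Gamma_k=\gamma_{e_0}\cdots\gamma_{e_{k-1}}$, the \emph{total cost} of the run is $\sum_{k\ge0}\Gamma_k\,\psi_{e_k}(x_k,y_k)$.
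\end{definition}

\begin{lemma}\label{program}
Given $A\ge1$ and an integer $K\ge64$ that is a sixth power, one can compute a program whose states and transitions, as a directed graph, depend only on $M$, and which has a run such that the following hold.
\begin{itemize}
\item[\rm(P1)] For every $e$, the numbers $\gamma_e$, $\gamma_e\lambda_e$, $\gamma_e\mu_e$ lie in $[0,1/K]$, and $\gamma_e|p_e|,\gamma_e|q_e|\le3/K$. The coefficients of $\psi_e$ lie in $[-2,2]$, and that of $y$ is nonnegative.
\item[\rm(P2)] For every $k$, we have $|x_k|\le2$, $y_k\ge-1$ and $|\psi_{e_k}(x_k,y_k)|\le2$. Every $e\ne e_k$ with source $s_k$ satisfies $\psi_e(x_k,y_k)\ge\psi_{e_k}(x_k,y_k)+\frac12$.
\item[\rm(P3)] The total cost is $0$ if $M$ does not halt on $A$, and it is negative if $M$ halts on $A$.
\end{itemize}
\end{lemma}

The idea is the following. The run detects that a register has reached a given size because, at that moment, some transition acquires a negative cost. To obtain (P3), each of these gains must be cancelled exactly. We store the later gains as very small digits of $x$ and pay for them ahead of time. Storing them requires further tests, but eight digits, each paid eight times, cover all sixty-four gains of the next storing stage.

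\begin{proof}
If the counters of $M$ are $(A_i,B_i)$ after $i$ steps, put $\nu_i=2^{A_i}3^{B_i}625^i$. Then $\nu_{i+1}=\rho\,\nu_i$, where
\[
\rho\in625\cdot\{1,2,3,\tfrac12,\tfrac13\}
\]
is determined by the state of $M$ and by which counters are zero. Note that $\rho>200$ and $6\rho\in\mathbb Z$. Each step of $M$ is simulated by a \emph{cycle}, which is made of \emph{rounds}, which are made of \emph{phases}. Within the $i$th cycle we write
\[
\nu=\nu_i,\qquad z=K^{-\nu_i},\qquad Z=z^\rho=K^{-\nu_{i+1}}.
\]

\emph{Step 1: phases and rounds.} A phase consists of $\nu$ transitions. All of them have the same discount, and they multiply $x$ and $y$ by the same two factors. The first one is charged an \emph{entry cost}, and it applies an \emph{entry map} before multiplying. The others cost $0$. We use five kinds of phases:
\[
\begin{array}{c|c|c|c|c}
&\text{entry cost}&\text{entry map}&\text{discount}&\text{factors}\\ \hline
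L_1&1-x&(\theta(x-2)-\iota,\ y-1)&K^{-1}&(K^{-\sigma},K^{-1})\\
L_2&y-2&(x+2,\ y-1)&K^{-2}&(K^{-1},K)\\
L_3&2y+1&(x,\ 1)&K^{-\zeta}&(K,K)\\ \hline
S_1&1-x&(x,\ y)&K^{-\zeta_1}&(K^{-1},K^{-1})\\
S_2&y-2&(x,\ y)&K^{-\zeta_2}&(K,K^{h})
\end{array}
\]
Here $\theta,\iota\in\{0,1\}$. The other parameters lie in $\frac16\mathbb Z$ and satisfy $\sigma,\zeta_1,h\ge1$, $\zeta\ge2$ and $\zeta_2\ge h+1$. These transitions are rational and satisfy (P1).

A \emph{long round} is the sequence $L_1L_2L_3$, started at $(x,y)=(2-D,K^\nu)$ with $0\le D\le\frac12$. Put
\begin{equation}\label{Dnext}
D'=z^\sigma(\theta D+\iota)\in[0,\tfrac12].
\end{equation}
The registers at the ends of the three phases are
\[
(-D',\,1-z),\qquad((2-D')z,\,-1),\qquad(2-D',\,K^\nu).
\]
So the entry costs are $D-1$, $-1-z$ and $-1$, and they are discounted by $1$, $z$ and $z^3$ relative to the start of the round. The round thus has cost $D-(1+z+z^2+z^3)$ and total discount $z^{3+\zeta}$.

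A \emph{short round} is the sequence $S_1S_2$, started at $(2,K^\nu)$. Its phases end at $(2z,1)$ and $(2,K^{h\nu})$. It has cost $-1-z^{\zeta_1}$ and total discount $z^{\zeta_1+\zeta_2}$.

\smallskip
\emph{Step 2: a cycle.} A cycle starts at $(2,K^\nu)$ and consists of $16$ long rounds, numbered $r=0,\dots,15$, followed by $14$ short rounds. Let $(\pi_0,\dots,\pi_7)=(8,7,6,5,3,2,1,0)$. The long rounds use the parameters
\[
\begin{array}{c|c|c|c|c}
r&\theta&\iota&\sigma&\zeta\\ \hline
0,\dots,6&1&1&(\pi_r-\pi_{r+1})\rho&2\\
7&1&1&10\rho-40&2\\
8,\dots,14&1&0&10\rho-5&2\\
15&0&0&1&\rho-73
\end{array}
\]
Relative to the start of the cycle, round $r$ starts with discount $z^{5r}$, and round $15$ ends with discount $z^{\rho+5}$. Let $D_r$ be the value of $D$ at the start of round $r$. By \eqref{Dnext},
\[
D_r=\sum_{j<r}Z^{\pi_j-\pi_r}\quad(0\le r\le7),\qquad
z^{5r}D_r=Z^{10(r-7)}\sum_{j=0}^7Z^{\pi_j}\quad(8\le r\le15),
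\]
and $D=0$ after round $15$. Define
\[
P(z)=(1+z+z^2+z^3)\sum_{r=0}^{15}z^{5r},
\]
so that $1\le P(z)<2$. Since $\sum_jZ^{\pi_j}=(1+Z+Z^2+Z^3)(1+Z^5)$, we have $\sum_{r=8}^{15}z^{5r}D_r=Z^{10}P(Z)$. Hence the long rounds together cost
\begin{equation}\label{long}
-P(z)+Z^{10}P(Z)+\sum_{0\le j<r\le7}z^{5r+\rho(\pi_j-\pi_r)}.
\end{equation}

The short rounds cancel the last sum. As $\rho>200$, its $28$ exponents differ from one another by at least $5$. List them as
\[
\rho+5=\xi_1<\xi_2<\cdots<\xi_{28}=8\rho+35,
\]
and put $\xi_{29}=10\rho$. The $j$th short round uses $\zeta_1=\xi_{2j}-\xi_{2j-1}$ and $\zeta_2=\xi_{2j+1}-\xi_{2j}$. It uses $h=1$ for $j\le13$ and $h=\rho$ for $j=14$, which is allowed because $2\rho-35\ge\rho+1$. This round starts with discount $z^{\xi_{2j-1}}$ and contributes $-z^{\xi_{2j-1}}-z^{\xi_{2j}}$. In view of \eqref{long}, the whole cycle has
\begin{equation}\label{cycle}
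\text{cost }\ -P(z)+Z^{10}P(Z)\qquad\text{and total discount }\ Z^{10}.
\end{equation}
It ends at $(2,K^{\rho\nu})$, which is the starting point of the next cycle.

\smallskip
\emph{Step 3: the states.} A state of the program records the state of $M$, which counters are zero, the position of the current phase in the cycle, and a residue modulo $36$. The residue counts the transitions of the first phase of the cycle and is then kept. The parameters of each phase are determined by this information. So is the information needed to start the next cycle, because $\rho$ and $\nu\bmod36$ determine whether $2$ and $3$ divide $\rho\nu$. (In states with inconsistent information, which the run never visits, we make this last choice arbitrarily.)

Two transitions leave each of these states: a further transition of the current phase, and the first transition of the next phase. If the next cycle would start in the halting state of $M$, we replace the latter by a transition with cost $2-2x$, which leads to a final state carrying only a loop of cost $0$. These two transitions have discount $1/K$ and constant update $(0,0)$.

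Only one transition leaves state $0$. It has constant update $(2,K^{\nu_0})$, discount $K^{-\nu_0-1}$ and constant cost $K^{-\nu_0-1}P(K^{-\nu_0})$. It leads to a state whose only transition is the first one of the initial cycle. Thus (P1) holds for all transitions, and the graph depends only on $M$.

\smallskip
\emph{Step 4: the run.} The run stays in each phase for exactly $\nu$ transitions. The bounds in (P2) follow from Step 1. After $j$ transitions of a phase, with $1\le j<\nu$, we have
\[
y\ge K-1\ \text{ in }L_1\text{ and }S_1,\qquad y\ge-1/K\ \text{ in }L_2,\qquad x\le2/K\ \text{ in }L_3\text{ and }S_2.
\]
In every case leaving the phase would cost at least $\frac12$. After $\nu$ transitions, leaving costs at most $-\frac12$. Staying always costs $0$, so (P2) holds.

Let $\Gamma^{(i)}$ be the accumulated discount at the start of the $i$th cycle, $i\ge0$. By the choice of the first cost and by \eqref{cycle}, the cost accumulated up to that moment is $\Gamma^{(i)}P(K^{-\nu_i})$. If $M$ never halts, this tends to $0$. If $M$ halts after $i$ steps, the total cost is $\Gamma^{(i)}(P(K^{-\nu_i})-2)<0$. This proves (P3).
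\end{proof}

\subsection{From the program to affine maps}

In \eqref{ifs} the maps are composed in every possible order. The next lemma removes the states and shows that no order does better than the run. Put
\[
\Lambda(a,b,c)=\tfrac56+b-c,\qquad \Omega_0=\{(a,b,c)\in\I^3:\ c-b\le\tfrac34\}.
\]

\begin{lemma}\label{maps}
Given $A\ge1$, one can compute rational affine maps $f_e(a,b,c)=(a',b',c')$, for $e\in E$, with the following properties.
\begin{itemize}
\item[\rm(a)] The coordinate $a'$ depends only on $a$. The coordinate $b'$ depends only on $b$, and has nonnegative coefficients.
\item[\rm(b)] On $\I^3$ we have $|a'-\frac13|,\ |b'|,\ |c'-\frac56|\le\frac1{60}$.
\item[\rm(c)] If $M$ does not halt on $A$, there is a convex set $\Omega$, with $\Omega_0\subseteq\Omega\subseteq\I^3$, such that $\Lambda\ge0$ on $\Omega$ and $f_e(\Omega)\subseteq\Omega$ for all $e$.
\item[\rm(d)] If $M$ halts on $A$, some composition of the maps $f_e$ sends $(0,0,0)$ to a point where $\Lambda<0$.
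\end{itemize}
\end{lemma}

\begin{proof}
Take the program and the run of Lemma \ref{program}. We shall choose a small rational $\delta\in\,]0,1[$ and then a large $K$, both depending only on $M$. The constants in $O(\cdot)$ also depend only on $M$.

We store the state in the first register by putting $X_k=x_k+5s_k$. Let $H=2N+3$, and consider the affine functions
\[
U_s(X)=H\bigl((X-5s)^2-X^2\bigr),\qquad s=0,\dots,N.
\]
For a transition $e$ from $s$ to $s'$, put $\tilde p_e=p_e-5s\lambda_e+5s'$ and
\begin{align*}
F_e(X,y)&=(\lambda_eX+\tilde p_e,\ \mu_ey+q_e),\\
\varphi_e(X,y)&=\psi_e(X-5s,y)+U_s(X)-\gamma_eU_{s'}(\lambda_eX+\tilde p_e).
\end{align*}
Then $F_{e_k}(X_k,y_k)=(X_{k+1},y_{k+1})$. Write $\varphi_e(X,y)=\varphi_{e,0}+\varphi_{e,1}X+\varphi_{e,2}\,y$. By (P1), these three coefficients are $O(1)$, $\varphi_{e,2}\ge0$, and $\gamma_e\tilde p_e=O(1/K)$. Define $f_e$ by the equations
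\begin{align*}
a'-\tfrac13&=\delta\varphi_{e,1}+\gamma_e\lambda_e(a-\tfrac13),\\
b'&=\delta\varphi_{e,2}+\gamma_e\mu_e\,b,\\
\Lambda(a',b',c')&=\delta^2\varphi_{e,0}+\gamma_e\bigl(\Lambda(a,b,c)+\delta\tilde p_e(a-\tfrac13)+\delta q_eb\bigr).
\end{align*}
Property (a) is clear. The three quantities in (b) are $O(\delta+1/K)$, so (b) holds for small $\delta$ and large $K$. In particular, $f_e(\I^3)\subseteq\I^3$.

Let $\ell_{X,y}(a,b,c)=\Lambda(a,b,c)+\delta X(a-\frac13)+\delta yb$. Substitution gives
\begin{equation}\label{dual}
\ell_{X,y}\circ f_e=\delta^2\varphi_e(X,y)+\gamma_e\,\ell_{F_e(X,y)}.
\end{equation}
Let $C_k=\Gamma_k^{-1}\sum_{j\ge k}\Gamma_j\psi_{e_j}(x_j,y_j)$ be the remaining cost of the run. Then $|C_k|\le4$ and $C_k=\psi_{e_k}(x_k,y_k)+\gamma_{e_k}C_{k+1}$. Consider the affine functions
\[
\Lambda_k=\ell_{X_k,y_k}-\delta^2\bigl(U_{s_k}(X_k)+C_k\bigr).
\]
From the definitions and \eqref{dual},
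\begin{equation}\label{bell}
\Lambda_0=\Lambda-\delta^2C_0,\qquad\Lambda_k\circ f_{e_k}=\gamma_{e_k}\Lambda_{k+1}.
\end{equation}
Since $X_k=O(1)$ and $y_k\ge-1$, we have $\Lambda_k\ge\Lambda-O(\delta)$ on $\I^3$. On $\Omega_0$ we have $\Lambda\ge\frac1{12}$. We may therefore fix $\delta$ so that $\Lambda_k\ge0$ on $\Omega_0$ for all $k$.

Now let $e\ne e_k$ be a transition from $s$ to $s'$. We claim that
\begin{equation}\label{gap}
\psi_e(X_k-5s,y_k)+U_s(X_k)\ \ge\ \psi_{e_k}(x_k,y_k)+U_{s_k}(X_k)+\tfrac12 .
\end{equation}
For $s=s_k$ this is (P2). For $s\ne s_k$ we have $|X_k-5s|\ge3$ and $|X_k-5s_k|\le2$, so $U_s(X_k)-U_{s_k}(X_k)\ge5H=10N+15$. Moreover, $\psi_e(X_k-5s,y_k)\ge-10N-8$ and $\psi_{e_k}(x_k,y_k)\le2$. This proves \eqref{gap}.

By (P1), $\gamma_eU_{s'}(\lambda_eX_k+\tilde p_e)=O(1/K)$. Also $\gamma_e\,\ell_{F_e(X_k,y_k)}\ge-O(1/K)$ on $\I^3$. No upper bound on $y_k$ is needed here, because $\mu_e\ge0$ and $b\ge0$. Hence \eqref{dual} and \eqref{gap} give, for large $K$,
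\begin{equation}\label{wrong}
\Lambda_k\circ f_e\ \ge\ \tfrac12\delta^2-O(1/K)\ \ge\ 0\quad\text{on }\I^3,\qquad\text{for all }k\text{ and all }e\ne e_k .
\end{equation}

Let $\Omega$ be the set of points of $\I^3$ at which all the $\Lambda_k$ are nonnegative. It is convex and contains $\Omega_0$. By \eqref{bell} and \eqref{wrong}, every $f_e$ maps it into itself. If $M$ does not halt, then $C_0=0$, so $\Lambda=\Lambda_0$ and (c) follows. Finally, \eqref{bell} gives
\[
\Lambda\bigl(f_{e_0}\circ\cdots\circ f_{e_{k-1}}(0,0,0)\bigr)=\delta^2C_0+\Gamma_k\Lambda_k(0,0,0).
\]
The numbers $\Lambda_k(0,0,0)$ are bounded, so the right side tends to $\delta^2C_0$. If $M$ halts, this limit is negative, and (d) follows.
\end{proof}

\subsection{From affine maps to a matrix}

It remains to realize the maps $f_e$ as cell maps, in such a way that the other cells do not interfere.

\begin{proof}[Proof of Theorem \ref{main}]
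\emph{Step 1: the slices.} We specify slice functions for $1\le j,k\le9$. The \emph{uniform slice} is $g_*(j,k)=jk/81$. The \emph{test slice} $g_\circ$ equals $\frac13$, except that
\[
g_\circ(1,k)=\tfrac{11}{15}\quad(2\le k\le9),\qquad g_\circ(9,9)=1.
\]

Let $\hat\jmath$ denote the element of $\{4,5\}$ nearest to $j$. Consider the pyramid
\[
\bar g(j,k)=\tfrac13+\tfrac16\bigl(3-|j-\hat\jmath|-|k-\hat k|\bigr)^+,
\]
with the three exceptions $\bar g(9,4)=\bar g(9,5)=0$ and $\bar g(9,9)=1$. The map of its cell $(5,5)$ is the constant $(\frac13,0,\frac56)$. For $e\in E$ we modify $\bar g$ to obtain a slice $g_e$. First we choose the values on $\{4,5\}^2$ and at $(4,9)$, $(5,9)$, $(9,4)$, $(9,5)$ so that the map of the cell $(5,5)$ is $f_e$. This is possible by Lemma \ref{maps}(a). Then we put
\[
g_e(j,k)=g_e(\hat\jmath,\hat k)-\tfrac16\bigl(|j-\hat\jmath|+|k-\hat k|\bigr)\qquad(3\le j,k\le6),
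\]
and we leave the other values of $\bar g$ unchanged. Thus $\Delta g_e=0$ on the eight cells around $(5,5)$. By Lemma \ref{maps}(a) and (b),
\begin{equation}\label{close}
|g_e-\bar g|\le\tfrac1{60},\qquad 0\le g_e(9,4)\le g_e(9,5).
\end{equation}
All these slice functions take values in $\I$.

Let $m=|E|+3$, and let $\omega>0$ be a small rational number, which will not depend on $A$. The first and last slices of $T$ are uniform, each of weight $(1-\omega)/2$. The slices between them are $g_\circ$ and the $g_e$, each of weight $\omega/(m-2)$. As $\omega\to0$, the matrix $T$ tends, uniformly in $A$, to the array $T_0$ with entries $1/162$ in the first and last slices and $0$ elsewhere.

We have $\alpha(T_0)<1$. Indeed, if some coordinate of $\bi$ is $1$, then the first sum in the definition of $\alpha$ is at most $\frac12$. Otherwise the second sum contains the positive entry with index $(1,1,1)$. So, for small $\omega$, the matrix $T$ is normalized, $\alpha(T)<1$, and the negative mass is less than $\varepsilon$.

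\smallskip
\emph{Step 2: the second and third variables.} We check \eqref{ineq} in direction $2$, for small $\omega$. At the cell $(i,j,k)$, the coefficients $d_\emptyset$, $d_{\{3\}}$, $d_{\{1\}}$, $d_{\{1,3\}}$ are the quotients by $w_{2,j}=\frac19+O(\omega)$ of
\[
\sum_{i'<i,\ k'<k}t_{i'jk'},\qquad\sum_{i'<i}t_{i'jk},\qquad\sum_{k'<k}t_{ijk'},\qquad t_{ijk}.
\]
Because of the first slice, all the sums $t_{1jk}+\cdots+t_{ijk}$ are positive. Hence $d_\emptyset,d_{\{3\}}\ge0$. For $i\in\{1,m\}$ all four coefficients are nonnegative and their sum is at most $1$, so \eqref{ineq} holds.

Let $1<i<m$. Then $d_{\{1\}}$ and $d_{\{1,3\}}$ are $O(\omega)$ and $d_\emptyset+d_{\{3\}}\le\frac12+O(\omega)$, which gives the second inequality. If $k\ge2$, then $d_\emptyset\ge\frac1{18}-O(\omega)$, which gives the first. If $k=1$, no coefficient is negative, since $g_i(\cdot,1)$ is non-decreasing.

Direction $3$ is treated in the same way, using that $g_i(1,\cdot)$ is non-decreasing. By Lemma \ref{slope} and induction, $\partial_2T^l(\Pi)$ and $\partial_3T^l(\Pi)$ take values in $\I$ for all $l$. Consequently,
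\begin{equation}\label{reduce}
T^l(\Pi)\in\mathcal Q_3\quad\Longleftrightarrow\quad\mathcal J_l\subseteq\I^3 .
\end{equation}
Since $c=ab$ on $\mathcal J_0$, formula \eqref{bilin} shows that $\mathcal J_1\subseteq\I^3$. So $T$ is a quasi-transformation matrix for every $A$.

\smallskip
\emph{Step 3: the machine halts.} The map of the cell $(2,2)$ of the test slice has third coordinate
\begin{equation}\label{test}
c'=\tfrac13+\tfrac25(b-c)=\tfrac25\,\Lambda(a,b,c).
\end{equation}
Each $f_e$ is a cell map, and $(0,0,0)\in\mathcal J_0$. By Lemma \ref{maps}(d) and \eqref{ifs}, some $\mathcal J_l$ contains a point where $\Lambda<0$. Then $\mathcal J_{l+1}\not\subseteq\I^3$ by \eqref{test}. By \eqref{reduce} and Theorem \ref{iter}, $T$ has no invariant quasi-copula.

\smallskip
\emph{Step 4: the machine does not halt.} We show that every cell map sends the set $\Omega$ of Lemma \ref{maps}(c) into itself. Let $(a',b',c')$ be the image of $(a,b,c)\in\Omega$. By \eqref{bilin}, $a',b'\in\I$. Hence the image lies in $\Omega_0$ whenever $0\le c'\le\frac34$.

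In the uniform slice,
\[
c'=\tfrac1{81}\bigl((j-1)(k-1)+(k-1)a+(j-1)b+c\bigr)\in\I.
\]
Since $g_*(j,k)\le g_*(9,k)$, formula \eqref{bilin} gives $c'-b'\le\frac1{81}$. So the image lies in $\Omega_0$.

In the cell $(9,9)$ of any other slice, $b'=\frac13+\frac23b$ and $c'=\frac13+\frac23c$. Then $c'\in\I$ and $c'-b'\le\frac23$, so the image lies in $\Omega_0$.

In the cell $(2,2)$ of the test slice, \eqref{test} gives $0\le c'\le\frac{11}{15}$, because $\Lambda\ge0$ on $\Omega$. In the remaining cells of that slice, $c'$ is one of
\[
\tfrac13,\qquad\tfrac13b,\qquad\tfrac13c,\qquad\tfrac13a+\tfrac25c,\qquad\tfrac{11}{15}a,\qquad\tfrac{11}{15}-\tfrac25a .
\]
Again $0\le c'\le\frac{11}{15}<\frac34$.

The cells $(j,k)\ne(9,9)$ of a slice $g_e$ fall into five classes.
\begin{enumerate}
\item The cell $(5,5)$. Its map is $f_e$, which preserves $\Omega$.

\item The eight cells around $(5,5)$. Here $\Delta g_e=0$, so the image is a convex combination of the vertices. A vertex indexed by $\{4,5\}^2$ is the image under $f_e$ of one of the points $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, $(1,1,1)$ of $\Omega_0$, and so it lies in $\Omega$. The other vertices have third coordinate at most $\frac23+\frac1{60}$, and so they lie in $\Omega_0$. By convexity the image lies in $\Omega$.

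\item The cells with $j=1$ or $k=1$. Here $c'$ is $a/3$, $b/3$ or $c/3$.

\item The cells with $j=9$ and $2\le k\le8$. Writing $\beta_k=g_e(9,k)\in[0,\frac13]$, we have
\[
c'=\tfrac13-(\tfrac13-\beta_{k-1})a+(\beta_k-\beta_{k-1})c.
\]
By \eqref{close}, either $\beta_{k-1}\le\beta_k$ or $\beta_{k-1}=\frac13$. In both cases $0\le c'\le\frac23$.

\item All other cells. The four values of $\bar g$ at the corners lie in $[\frac13,\frac23]$. Moreover, $\Delta\bar g=0$ unless they are $\frac12,\frac13,\frac13,\frac13$ in some order, in which case $|\Delta\bar g|=\frac16$. By \eqref{bilin}, the slice $\bar g$ would give $\frac16\le c'\le\frac23$. The absolute values of the four weights in \eqref{cell} add up to at most $5$. So, by \eqref{close}, the slice $g_e$ gives $\frac1{12}\le c'\le\frac34$.
\end{enumerate}
Since $\mathcal J_0\subseteq\Omega_0$, it follows from \eqref{ifs} that $\mathcal J_l\subseteq\Omega\subseteq\I^3$ for all $l$. By \eqref{reduce} and Theorem \ref{iter}, $T$ has an invariant quasi-copula.

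\smallskip
The numbers $m$, $\delta$, $K$ and $\omega$ do not depend on $A$, so $T$ is computable from $A$. It has an invariant quasi-copula exactly when $M$ does not halt on $A$. The result now follows from Theorem \ref{minsky}.
\end{proof}

\section{The case of more variables}\label{multi}

Adding independent variables transfers the result to all higher dimensions.

\begin{theorem}\label{mainn}
Let $m$ be as in Theorem \ref{main}, let $n\ge3$ and let $\varepsilon>0$. No algorithm decides whether a given rational $n$-dimensional quasi-transformation matrix $T$ of format $m\times9\times9\times2\times\cdots\times2$, with $\alpha(T)<1$ and negative mass less than $\varepsilon$, has an invariant $n$-quasi-copula.
\end{theorem}

\begin{proof}
Let $T$ be the trivariate matrix constructed above, and define $\widetilde T$ by $\tilde t_\bi=2^{3-n}t_{i_1i_2i_3}$. The negative mass is unchanged, and the argument given for $\alpha(T)<1$ shows that $\alpha(\widetilde T)<1$ for small $\omega$. By \eqref{TF} and induction,
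\[
\widetilde T^l(\Pi)(\bu)=T^l(\Pi)(u_1,u_2,u_3)\,u_4\cdots u_n .
\]
This function is an $n$-quasi-copula if, and only if, $T^l(\Pi)\in\mathcal Q_3$. So $\widetilde T$ is a quasi-transformation matrix and, by Theorem \ref{iter}, it has an invariant quasi-copula exactly when $T$ does.
\end{proof}

\begin{corollary}
Let $n\ge3$, and consider the quasi-transformation matrices of the format in Theorem \ref{mainn}.
\begin{itemize}
\item[\rm(a)] Those that have an invariant quasi-copula cannot be described by a finite Boolean combination of polynomial inequalities with rational coefficients.
\item[\rm(b)] For every $l$ there is one with no invariant quasi-copula, although $\alpha(T)<1$ and $T(\Pi),\dots,T^l(\Pi)$ are all quasi-copulas.
\item[\rm(c)] There is one that has an invariant quasi-copula but does not preserve $\mathcal Q_n$.
\end{itemize}
\end{corollary}

\begin{proof}
The failure of any of these statements would give an algorithm excluded by Theorem \ref{mainn}. For (a), one would evaluate the inequalities. For (b), one would test finitely many piecewise multilinear functions and apply Theorem \ref{iter}. For (c), one would test \eqref{ineq} and apply Theorem \ref{crit}.
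\end{proof}

The cells of our matrices are not cubes, so the invariant quasi-copulas above are built from affine copies of themselves rather than from similar ones. This leaves the following question.

\begin{problem}
Is the existence of an invariant quasi-copula decidable for rational trivariate quasi-transformation matrices whose cells are congruent cubes?
\end{problem}

\section{Conclusions}\label{conclus}

For two variables, each quasi-transformation matrix preserves the class of quasi-copulas and has an invariant one. From three variables on, both properties can fail, and they are no longer equivalent. Preservation is characterized by the finitely many inequalities \eqref{ineq}, which also guarantee an invariant quasi-copula without any contraction hypothesis. The existence of an invariant quasi-copula is undecidable, already for rational matrices of one fixed format, and three is the least dimension in which this happens.

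\end{document}
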